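\documentclass[11pt, oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\orderO}{\mathcal{O}}
\newcommand{\tr}{^\intercal}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{The Split Rank of Polytopes in the $0/1$-Cube with Bounded Notch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R \subseteq [0,1]^n$ be a polytope whose set of $0/1$-points has \emph{notch} at most $p$, which means that it meets every $p$-dimensional face of the cube. Benchetrit, Fiorini, Huynh, and Weltge bounded the Chv\'atal-Gomory rank of $R$ in terms of $p$ and the facet coefficients of its integer hull. They showed that the coefficients can be ignored if $p \le 3$, but not in general.

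We ask what the notch alone says about the \emph{split rank} of $R$, and find three regimes. The largest possible split rank is constant for $p \le 3$, is $\Theta(\log n)$ for $p = 4$, and lies between $\Omega(n/\log n)$ and $n$ for every $p \ge 5$. The lower bounds hold for set-covering relaxations of polynomial size. With a larger constant notch, the bound $\Omega(n/\log n)$ persists for multi-branch split cuts and lattice cuts of any fixed order.
\end{abstract}

\maketitle

\section{Introduction}

Given a compact convex set $Q \subseteq [0,1]^n$ and a \emph{split} $(\pi,\pi_0) \in \Z^n \times \Z$, let
\[
Q^{\pi,\pi_0} := \conv \{x \in Q \mid \pi\tr x \le \pi_0 \text{ or } \pi\tr x \ge \pi_0+1\}.
\]
The intersection of these sets over all splits is the \emph{split closure} of $Q$, introduced by Cook, Kannan, and Schrijver~\cite{CKS}. We write $Q^{[t]}$ for the result of taking the split closure $t$ times. The least $t$ with $Q^{[t]} = \conv(Q \cap \Z^n)$ is the \emph{split rank} of $Q$. Every Chv\'atal-Gomory cut (CG-cut) arises from a split, so the split rank is at most the CG-rank.

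In terms of the dimension, both ranks are understood. The largest CG-rank of a polytope in $[0,1]^n$ is $\Theta(n^2)$, by results of Rothvo{\ss} \& Sanit\`a~\cite{RS} and Del Pia~\cite{DP}. The split rank is at most $n$ by a theorem of Balas~\cite{Balas}, and Cornu\'ejols \& Li~\cite{CLi} showed that this is tight. Dash \& Dubey~\cite{DD} obtained linear lower bounds for polytopes with few facets, and also for stronger closures. The examples in \cite{CLi,DD} contain no integer point.

At the other extreme are polytopes with integer points everywhere in the cube. Extending work of Cornu\'ejols \& Lee~\cite{CLee}, Benchetrit, Fiorini, Huynh, and Weltge~\cite{BFHW} measure this by the \emph{notch} of $S = R \cap \{0,1\}^n$, the least $p$ for which no $p$-dimensional face of the cube misses $S$. They prove that $R$ has CG-rank at most $p+\Delta-1$, where the \emph{gap} $\Delta$ measures the size of the integers needed to describe $\conv(S)$. For $p \le 3$ they obtain the bound $8$. For $p = 7$, they show that large coefficients can force the CG-rank to be $\Omega(n/\log n)$.

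This last argument is specific to CG-cuts, as it relies on the slow growth of coefficients from one round to the next. The bound of Balas, in contrast, is indifferent to coefficients. It is thus natural to ask whether the dimension can be replaced by a function of the notch in that bound and, if not, how much a small notch helps.

Let $\sigma_p(n)$ denote the largest split rank of a polytope $R \subseteq [0,1]^n$ such that $R \cap \{0,1\}^n$ has notch at most $p$. By the above, $\sigma_3(n) \le 8$. For fixed $p \ge 4$, we are not aware of any earlier sublinear upper bound, nor of any lower bound that grows with $n$. We show that there are two jumps.

\begin{thm} \label{thm:main}
We have $\sigma_4(n) = \Theta(\log n)$. For every $p \ge 5$, we have $\sigma_p(n) = \Omega(n/\log n)$.
\end{thm}

For notch $4$, split cuts are therefore exponentially faster than CG-cuts, which may need $\Omega(n/\log n)$ rounds (see Section~\ref{sec:cg}). For notch $5$, the general bound $n$ is already tight up to a factor $\orderO(\log n)$, which we do not know how to remove. This strengthens the lower bound of \cite[Cor.~8]{BFHW} from CG-cuts to split cuts, and from notch $7$ to notch $5$. Our examples are set-covering relaxations with $\orderO(n^4)$ constraints. As observed in \cite[Sec.~2.1]{BFHW}, such instances of bounded notch are solved by a fixed level of the hierarchy of Bienstock \& Zuckerberg~\cite{BZ}.

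Both jumps take place inside the hypersimplices $H_{n,k} := \{x \in [0,1]^n \mid \sum_i x_i = k\}$.

\begin{thm} \label{thm:hyper}
The largest split rank of a polytope contained in $H_{n,k}$ is at most $8$ for $k = 2$, is $\Theta(\log n)$ for $k = 3$, and is $\Omega(n/\log n)$ for $k = 4$.
\end{thm}

Using several splits at once does not make the notch sufficient. Following Dash, G\"unl\"uk, and Mor\'an~\cite{DGM}, the \emph{$r$-dimensional lattice closure} of $Q$ is the intersection of the sets $Q^{\Pi} := \conv\{x \in Q \mid \Pi x \in \Z^r\}$ over all $\Pi \in \Z^{r \times n}$. It satisfies all $r$-branch split cuts.

\begin{thm} \label{thm:lattice}
For every fixed $r$ there is a constant $p$ with the following property. For each $n$, some polytope in $[0,1]^n$ whose set of $0/1$-points has notch at most $p$ needs $\Omega(n/\log n)$ rounds of the $r$-dimensional lattice closure to reach its integer hull.
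\end{thm}

Our proofs draw on several earlier ideas. For the upper bound we round a multiple of the normal vector, as Eisenbrand \& Schulz~\cite{ES} do for the CG-rank. We choose the multiple at random, as in the argument of Erd\H{o}s~\cite{Erdos} for sum-free subsets. The new point is that three rounds reduce the \emph{number} of large coefficients by a constant factor, however large they are. For the lower bounds we follow a point just outside a face of the integer hull. Such a point survives, closer to the face, unless the integer points of the face lie on the two hyperplanes of the split. This principle goes back to~\cite{CKS} and was made general by Basu, Cornu\'ejols, and Margot~\cite{BCM}; see~\cite{CDDF} for a quantitative use. In the cube the exceptional splits always exist, and our constructions are designed to withstand many of them.

\subsubsection*{Paper structure}
Section~\ref{sec:discussion} collects basic facts and the results of~\cite{BFHW} that we use. The upper bounds are proved in Section~\ref{sec:upper}. The lower bounds are proved in Section~\ref{sec:lower}, which ends with the proofs of Theorems~\ref{thm:main} and~\ref{thm:hyper}. Section~\ref{sec:lattice} treats lattice closures.

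\section{Discussion of the closures} \label{sec:discussion}

Throughout, $Q$ is a compact convex subset of $[0,1]^n$, and logarithms are binary. We write $x(A) := \sum_{i \in A} x_i$, and $\chi_A$ is the characteristic vector of $A \subseteq [n]$. We call an inequality \emph{valid} if it holds on $Q \cap \Z^n$. Its \emph{rank} over $Q$ is the least $t$ such that it holds on $Q^{[t]}$.

\subsection{Splits and faces}
A convex constraint that holds on both sides of some split of $Q$ holds on $Q^{[1]}$. Moreover, if $H$ is the boundary of a halfspace containing $Q$, then
\begin{equation} \label{eq:face}
Q^{[t]} \cap H = (Q \cap H)^{[t]}.
\end{equation}
This well-known fact follows because a convex combination of points of $Q$ that lies in $H$ only uses points of $H$. When we pass to a face of the cube, we drop the coordinates that are fixed. By~\eqref{eq:face}, the rank of an inequality exceeds the larger of its ranks over $Q \cap \{x_i = 0\}$ and $Q \cap \{x_i = 1\}$ by at most one. In particular, every valid inequality has rank at most $n$.

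\subsection{Small notch implies good approximations}
We use two results on a polytope $R \subseteq [0,1]^n$ whose set of $0/1$-points has notch $p$. First, if $p \le 3$, then $R$ has CG-rank at most $8$ \cite[Cor.~13]{BFHW}. Second, if $c\tr x \ge \delta$ is valid, $0 \le c_i \le \delta$ for all $i$, and $\ell \ge 2$ is an integer, then $c\tr x \ge (1-1/\ell)\delta$ holds after $p\ell$ rounds of CG-cuts \cite[Cor.~11]{BFHW}. We need them in the following form.

\begin{lem} \label{lem:bfhw}
Let $c\tr x \ge \delta$ be valid, where $\delta > 0$.
\begin{enumerate}[(a)]
\item If $c_i \ge \delta/3$ for all $i$, then $c\tr x \ge \delta$ holds on $Q^{[8]}$.
\item If $c_i \ge \delta/4$ for all $i$, then $c\tr x \ge (1-1/\ell)\delta$ holds on $Q^{[4\ell]}$ for every integer $\ell \ge 2$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $n \ge 4$, and we may replace each $c_i$ by $\min\{c_i,\delta\}$. The set $K := \{x \in \{0,1\}^n \mid c\tr x \ge \delta\}$ has notch at most $3$ in (a) and at most $4$ in (b). Since $Q$ is compact, for small $\varepsilon > 0$ it is contained in
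\[
R := \{x \in [0,1]^n \mid \|x-z\|_1 \ge \varepsilon \text{ for all } z \in \{0,1\}^n \setminus K\}.
\]
This is a polytope with $R \cap \Z^n = K$, and $Q^{[t]}$ is contained in its $t$-th CG-closure. The two quoted results apply to $R$.
\end{proof}

\subsection{Notch $4$ does not imply small CG-rank} \label{sec:cg}
For comparison, we note that the example in \cite[Prop.~7]{BFHW} can be adapted to notch $4$. Let $\alpha_0 := 1/2$ and $\alpha_j := (1-\alpha_{j-1})/2$. Let $c \in \R^{2\ell+4}$ have three entries $\alpha_0$, two entries $\alpha_j$ for each $j \in [\ell]$, and one entry $1-\alpha_\ell$. All entries are at least $1/4$, so the $0/1$-solutions of $c\tr x \ge 1$ have notch at most $4$.

The solutions with $c\tr x = 1$ determine $c$. Indeed, the pairs among the first three coordinates determine these entries. The two coordinates with entry $\alpha_j$ are interchangeable in some such solution, and together they form one with any coordinate of entry $\alpha_{j-1}$. Hence the inequality defines a facet. As $\alpha_\ell$ has denominator $2^{\ell+1}$, the gap is $2^{\Omega(n)}$, and \cite[Prop.~6]{BFHW} yields a relaxation of CG-rank $\Omega(n/\log n)$.

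\section{The notch-$4$ case} \label{sec:upper}

\subsection{Deleting a set of coordinates}
Our first lemma deletes a set of coordinates at the cost of one round, provided that no nearly tight integer point uses two of them. Let $\gamma := 1/100$ and $L := 401(\lceil \log n \rceil + 1)$.

\begin{lem} \label{lem:delete}
Let $A \subseteq [n]$ and $c \in \R^n$ satisfy $c_i \ge 1/4$ for all $i$ and $c_i \ge 1/4+\gamma$ for $i \in A$. Let $h(x) := \max\{0, x(A)-1\}$, and suppose that
\begin{equation} \label{eq:margin}
c\tr x - 1 \ge \gamma h(x)
\end{equation}
holds on $Q \cap \Z^n$. If $c\tr x \ge 1$ has rank $t$ over $Q \cap \{x(A) = 0\}$, then its rank over $Q$ is at most $\max\{t,L\}+1$.
\end{lem}

\begin{proof}
Let $m := \lceil \log n \rceil$, $\eta := \gamma/(m+1)$ and $Q_0 := Q^{[400(m+1)]}$. Condition~\eqref{eq:margin} consists of the two inequalities $c\tr x \ge 1$ and $(c-\gamma\chi_A)\tr x \ge 1-\gamma$, whose coefficients are all at least $1/4$. By Lemma~\ref{lem:bfhw}(b), we have $c\tr x - 1 \ge \gamma h(x) - \eta$ on $Q_0$. If we fix $x_i = 1$ for some $i \in A$, both right-hand sides become $1-c_i \le 3/4$. Thus, by Lemma~\ref{lem:bfhw}(a) and~\eqref{eq:face}, condition~\eqref{eq:margin} holds without error on $Q_0 \cap \{x_i = 1\}$.

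We claim that for $0 \le j \le m$ and every $B \subseteq A$ with $|B| \le 2^j$, the convex constraint
\begin{equation} \label{eq:merge}
c\tr x - 1 \ge (\gamma - j\eta)\, h(x) + \eta\,(x(B)-1)
\end{equation}
holds on $Q_0^{[j+1]}$. We have shown this for $B = \emptyset$. For $j = 0$ and $B = \{i\}$, use the split $x_i \le 0$ or $x_i \ge 1$.

To pass from $j$ to $j+1$, partition $B$ into sets $B_1,B_2$ of size at most $2^j$, and use the split $x(B_1) \le 0$ or $x(B_1) \ge 1$. On the first side, the claim follows from~\eqref{eq:merge} for $B_2$, as $h \ge 0$. On the second side, \eqref{eq:merge} for $B_1$ gives $c\tr x - 1 \ge (\gamma-j\eta)h(x)$. This suffices because $h(x) \ge x(B)-1$.

Taking $j = m$ and $B = A$ shows that $c\tr x \ge 1$ for all $x \in Q^{[L]}$ with $x(A) \ge 1$. The lemma follows from~\eqref{eq:face} and the split $x(A) \le 0$ or $x(A) \ge 1$.
\end{proof}

Note that the term $L$ is paid only once: applying the lemma $j$ times in a row gives the bound $\max\{t,L\}+j$, where $t$ is the rank over the last face.

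\subsection{The third hypersimplex}
In this subsection $Q \subseteq H_{n,3}$. Using the equation $x([n]) = 3$, we can write every inequality as $w\tr x \ge 0$.

\begin{lem} \label{lem:scales}
Let $N \ge 2$. If $w\tr x \ge 0$ is valid and $1 \le |w_i| \le N$ for all $i$, then its rank is at most $L + \orderO(\log N)$.
\end{lem}

\begin{proof}
Let $v := w/\|w\|_\infty$ and $c_i := 1/3 + v_i/24 \ge 1/4+\gamma$. On $Q$ we have $c\tr x - 1 = v\tr x/24$. Consider the sets $A^+ := \{i \mid v_i > 3/4\}$ and $A^- := \{i \mid v_i < -3/4\}$. An integer point of $Q$ with $x(A^+) \ge 2$ has $v\tr x \ge 1/2$, and hence $c\tr x - 1 \ge 2\gamma$. No integer point of $Q$ has $x(A^-) \ge 2$, since this would give $v\tr x < 0$.

Two applications of Lemma~\ref{lem:delete} therefore delete $A^+$ and $A^-$, which multiplies $\|w\|_\infty$ by at most $3/4$. After $\orderO(\log N)$ repetitions no coordinate is left, and the remaining face of $Q$ is empty.
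\end{proof}

\begin{prop} \label{prop:hyper}
Every compact convex set $Q \subseteq H_{n,3}$ has split rank $\orderO(\log n)$.
\end{prop}

\begin{proof}
Fix $\mu := 1/(400n)$ and $N := 2400n^2$. Call an index $i$ \emph{large} for $w$ if $|w_i| > N$. Consider all compact convex sets $Q \subseteq H_{n',3}$ with $n' \le n$, and all valid inequalities $w\tr x \ge 0$ with $|w_i| \ge 1$ for all $i$ and with at most $k$ large indices. Let $\rho(k)$ be the maximum rank of such an inequality. Lemma~\ref{lem:scales} gives $\rho(0) = \orderO(\log n)$. We will show that
\begin{equation} \label{eq:rec}
\rho(k) \le \rho(\lfloor 15k/16 \rfloor) + 3 \qquad \text{for } k \ge 1,
\end{equation}
so that $\rho(n) = \orderO(\log n)$.

This implies the proposition. Within $H_{n,3}$, the integer hull of $Q$ is described by valid inequalities $w\tr x \ge 0$ with $w \in \Z^n$. For such a $w$, the vector $6w+\one$ has nonzero integer entries, so the valid inequality $(6w+\one)\tr x \ge 0$ has rank at most $\rho(n)$. It reads $w\tr x \ge -1/2$, and one CG-cut gives $w\tr x \ge 0$.

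To prove~\eqref{eq:rec}, since $\rho$ is nondecreasing, it suffices to consider an inequality $w\tr x \ge 0$ as in the definition of $\rho$ with exactly $k$ large indices.

\emph{Step 1: choosing a multiple of $w$.}
Let $\tau$ be the $\lceil k/2 \rceil$-th largest of the numbers $|w_i|$. Pick $\theta \in (0,1/\tau]$ uniformly at random, and let
\[
v := \theta w, \qquad A := \{i \mid v_i \in (\tfrac13,\tfrac23) + \Z\}.
\]
The number $|v_i|$ is uniform on $(0,\ell_i]$, where $\ell_i := |w_i|/\tau$. If $\ell_i \ge 1$, then $i \in A$ with probability at least $1/4$. So the number of large indices in $A$ has expectation at least $k/8$. As it never exceeds $k$, it is at least $k/16$ with probability at least $1/16$.

Next, consider the event that $v_i$ is at distance less than $\mu$ from $\Z \pm \frac13$. Its probability is $0$ if $\ell_i \le 1/4$, and at most $4\mu\lceil \ell_i \rceil/\ell_i \le 20\mu$ otherwise. Since $20\mu n < 1/16$, we can fix $\theta$ such that $A$ contains at least $k/16$ large indices and none of these events occurs. Finally, fix $s \in (0,\mu]$ such that $|v_i+s| \ge \mu/(3n)$ for all $i$. This is possible because the excluded values have measure at most $2\mu/3$.

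\emph{Step 2: three simpler inequalities.}
Define $a_i := \lfloor \frac23 + v_i \rfloor$ and $b_i := \lfloor \frac23 - v_i \rfloor$. By the choice of $\theta$,
\[
a+b = \chi_A, \qquad v_i - \tfrac13 < a_i \le v_i + \tfrac23 - \mu, \qquad b_i < \tfrac23 - v_i.
\]
Every $x \in Q \cap \Z^{n'}$ has exactly three ones and satisfies $v\tr x \ge 0$. Summing over these three coordinates and using integrality, we obtain
\[
a\tr x \ge 0, \qquad v\tr x \ge a\tr x - 2 + 3\mu, \qquad b\tr x \le 1.
\]
If $a\tr x \ge 2$, the middle inequality gives $v\tr x \ge 3\mu(a\tr x - 1)$. Hence the following inequalities are valid:
\begin{align}
a\tr x + \tfrac12 &\ge 0, \label{eq:one}\\
v\tr x + 3s\,(1 - a\tr x) &\ge 0, \label{eq:two}\\
v\tr x + 3s\,(1 - b\tr x) &\ge 0. \label{eq:three}
\end{align}
In homogeneous form, their $i$-th coefficients are $a_i+\frac16$, $v_i+s-3sa_i$ and $v_i+s-3sb_i$.

If $|v_i| < 1/3$, then $a_i = b_i = 0$. Otherwise $|a_i|,|b_i| \le 3|v_i|$, so the last two coefficients differ from $v_i$ by at most $12s|v_i| \le |v_i|/2$. Consequently, all coefficients have absolute value at least $\mu/(3n)$. If $|w_i| \le \tau$, then $|v_i| \le 1$ and the $i$-th coefficients have absolute value at most $2$. After multiplication by $3n/\mu = N/2$, each of the three inequalities is thus as in the definition of $\rho$, with fewer than $k/2$ large indices.

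\emph{Step 3: three more rounds.}
Let $t := \rho(\lfloor 15k/16 \rfloor)$. By Step~2, \eqref{eq:one}--\eqref{eq:three} hold on $Q^{[t]}$. At most $15k/16$ large indices of $w$ lie outside $A$, so $v\tr x \ge 0$ holds on $Q^{[t]} \cap \{x(A) = 0\}$ by~\eqref{eq:face}.

Rounding~\eqref{eq:one} gives $a\tr x \ge 0$ on $Q^{[t+1]}$. On the face $G := Q^{[t+1]} \cap \{a\tr x = 0\}$ we have $b\tr x = x(A)$. Thus $v\tr x \ge 0$ holds for all $x \in G$ with $b\tr x \le 0$. By~\eqref{eq:three}, it also holds for all $x \in G$ with $b\tr x \ge 1$. It therefore holds on $G^{[1]} = Q^{[t+2]} \cap \{a\tr x \le 0\}$. By~\eqref{eq:two}, it holds on $Q^{[t+2]} \cap \{a\tr x \ge 1\}$ as well. Hence it holds on $Q^{[t+3]}$, which proves~\eqref{eq:rec}.
\end{proof}

\subsection{From the hypersimplex to the cube}

\begin{prop} \label{prop:upper}
We have $\sigma_4(n) = \orderO(\log n)$.
\end{prop}

\begin{proof}
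Let $n \ge 4$, and consider an inequality that is valid for a set of notch at most $4$ but does not hold on the whole cube. After flipping and permuting coordinates and scaling, it reads $c\tr x \ge 1$ with $0 \le c_1 \le \dots \le c_n$. The face $x_5 = \dots = x_n = 0$ contains a solution, so $c_4 \ge 1/4$. We fix $x_1,x_2,x_3$ at the cost of three rounds, and rescale on each face where the inequality is nontrivial. It remains to bound the rank, over an arbitrary $Q$, of a valid inequality $c\tr x \ge 1$ with $c_i \ge 1/4$ for all $i$.

Lemma~\ref{lem:delete} applies to $A = \{i \mid c_i > 0.55\}$, because $0.55j \ge 1+\gamma(j-1)$ for $j \ge 2$. It also applies to $A = \{i \mid 0.4 < c_i < 0.5\}$. Indeed, an integer solution with $x(A) = 2$ needs a third nonzero coordinate, so that $c\tr x \ge 1.05$, and we have $0.4j \ge 1+\gamma(j-1)$ for $j \ge 3$. After deleting both sets, every $c_i$ lies in $[0.25,0.4]$ or in $[0.5,0.55]$. Let $f_i := 1$ in the first case and $f_i := 2$ in the second, so that $c \ge f/4$.

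An integer point with $f\tr x \le 2$ has $c\tr x \le 0.8$. Hence $f\tr x \ge 3$ is valid, and it holds on $Q^{[8]}$ by Lemma~\ref{lem:bfhw}(a). Let $G := Q^{[8]} \cap \{f\tr x = 3\}$. Since $0.4+0.55 < 1$, every integer point of $G$ has three ones. By Lemma~\ref{lem:bfhw}(a) again, $3 \le \sum_i x_i \le f\tr x = 3$ holds on $G^{[8]}$, so Proposition~\ref{prop:hyper} applies to $G^{[8]}$.

Thus, for some $t = \orderO(\log n)$ with $t \ge 8$, the inequality $c\tr x \ge 1$ holds on $Q^{[t]} \cap \{f\tr x \le 3\}$. It also holds whenever $f\tr x \ge 4$, as $c \ge f/4$. So it holds on $Q^{[t+1]}$.
\end{proof}

\section{Proof of the lower bounds} \label{sec:lower}

\subsection{Segments that survive a split}
Given $k \ge 3$ and $w \in \Q^n$, let $S$ consist of all $x \in \{0,1\}^n$ such that either $x([n]) > k$, or $x([n]) = k$ and $w\tr x \ge 0$. This set is upward closed and has notch at most $k+1$. It is the set of $0/1$-points of the set-covering relaxation
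\[
R := \{x \in [0,1]^n \mid x([n] \setminus X) \ge 1 \text{ for all } X \subseteq [n] \text{ with } \chi_X \notin S\},
\]
which has $\orderO(n^k)$ constraints. Let $P := R \cap H_{n,k}$. All points of $\conv(S) \cap H_{n,k}$ satisfy $w\tr x \ge 0$. Hence, if $P^{[t]}$ contains a point with $w\tr x < 0$, then both $P$ and $R$ have split rank greater than $t$.

Call a $k$-element set $T \subseteq [n]$ \emph{tight} if $w(T) = 0$. We identify tight sets with their characteristic vectors, which belong to every $P^{[t]}$. There are at most $M := n^k$ of them. For a nonempty family $E$ of tight sets, let $u(E)$ be its barycenter. For a compact convex set $D \supseteq E$, let
\[
W(D,E) := \{y \in \R^n \mid u(E)+y \in D \text{ and } u(E)-y \in D\}.
\]
This set is compact, convex and symmetric about the origin. Our goal is to find $y \in W(P^{[t]},E)$ with $w\tr y \ne 0$. Since $W(Q^{[1]},E)$ is the intersection of the sets $W(Q^{\pi,\pi_0},E)$, we may consider one split at a time.

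\begin{lem} \label{lem:move}
Let $E$ and $D$ be as above.
\begin{enumerate}[(a)]
\item If $z \in \conv(E)$ and $z+y \in D$, then $u(E)+y/M \in D$. In particular, $W(D,E)$ contains $(\chi_T-\chi_{T'})/M$ for all $T,T' \in E$, and it contains $\frac1M W(D,E')$ for all nonempty $E' \subseteq E$.
\item Suppose that every set of at most $k$ coordinates is disjoint from some member of $E$. If $i$ and $j$ each belong to a member of $E$, then $(e_i-e_j)/M \in W(P,E)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Every member of $E$ has weight at least $1/M$ in $u(E)$. So $u(E) = \frac1M z + (1-\frac1M)z'$ for some $z' \in \conv(E)$. Now replace $z$ by $z+y$.

(b) The $i$-th and $j$-th coordinates of $u := u(E)$ lie in $[1/M,1-1/M]$. If $\chi_X \notin S$, then every member of $E$ has an element outside $X$. As $|X| \le k$, some member has $k$ of them. Hence $u([n] \setminus X) \ge 1+1/M$, and both points $u \pm (e_i-e_j)/M$ lie in $P$.
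\end{proof}

We call a split $(\pi,\pi_0)$ \emph{narrow} on $E$ if $\pi(T) \in \{\pi_0,\pi_0+1\}$ for all $T \in E$. Part (a) of the next lemma is a quantitative form of the argument in \cite[Thm.~4.1]{BCM}.

\begin{lem} \label{lem:survive}
Let $Q \supseteq E$, $y \in W(Q,E)$ and $D := Q^{\pi,\pi_0}$.
\begin{enumerate}[(a)]
\item If the split is not narrow on $E$, then $y/(2M) \in W(D,E)$.
\item Suppose that the split is narrow on $E$. If $|\pi\tr y| \ge 1$, or if $\pi\tr y = 0$ and $\pi$ is constant on $E$, then $y \in W(D,E)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $u := u(E)$. In (a), we may assume by symmetry that $\pi(T) \ge \pi_0+2$ for some $T \in E$. Consider the midpoint $x \in Q$ of $u+y$ and $\chi_T$. If $\pi\tr(u+y) \le \pi_0$, then both endpoints lie in $D$. Otherwise $\pi\tr x \ge \pi_0+1$. In both cases $x \in D$. Lemma~\ref{lem:move}(a) with $z = (u+\chi_T)/2$ gives $u+y/(2M) \in D$, and the same argument applies to $-y$.

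In (b), we have $\pi\tr u \in [\pi_0,\pi_0+1]$, and neither of the values $\pi\tr(u \pm y)$ lies in the interior of this interval.
\end{proof}

To analyze narrow splits, we use the following observation on integers $g_1 \le \dots \le g_s$:
\begin{equation} \label{eq:almost}
\text{if } g_{s-1}+g_s \le g_1+g_2+1, \text{ then all but at most one of the } g_i \text{ are equal.}
\end{equation}
Indeed, one of the nonnegative integers $g_s-g_2$ and $g_{s-1}-g_1$ must be zero.

\subsection{Notch $5$ allows almost linear split rank} \label{sec:five}
Let $k = 4$. For each prime $q$ among the first $2m$ primes, we create a \emph{block} of \emph{items}. It has three items of each of the values
\[
\alpha_{q,j} := \lfloor q/2^j \rfloor / q, \qquad j = 0,1,\dots,\lfloor \log q \rfloor + 1.
\]
The first of these values is $1$, and the last two are $1/q$ and $0$. An item $i$ of value $\alpha$ has two coordinates $i^+$ and $i^-$, with $w_{i^+} := \alpha$ and $w_{i^-} := -\alpha$. This uses $\orderO(m \log m)$ coordinates, so we can take $m = \Theta(n/\log n)$. Unused coordinates get weight $0$ and play no role.

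We identify blocks with their primes. For a set $J$ of blocks, let $E_J$ be the family of all $4$-element sets of weight zero formed by coordinates of these blocks. A \emph{unit item} of $J$ is an item of value $1$ in one of these blocks. Let $d_i := e_{i^+}-e_{i^-}$, and let $\bar T$ arise from $T$ by changing all signs. If $T \in E_J$, then $\bar T \in E_J$. For distinct items $i,i'$ of equal value and any third item $l$, we have
\begin{equation} \label{eq:swap}
d_i - d_{i'} = \chi_T - \chi_{\bar T}, \qquad \text{where } T = \{i^+,i'^-,l^+,l^-\} \text{ has weight zero.}
\end{equation}

\begin{lem} \label{lem:divisible}
If $\pi \in \Z^n$ is constant on $E_J$ and $i$ is a unit item of $J$, then $\pi\tr d_i$ is divisible by $\prod_{q \in J} q$.
\end{lem}

\begin{proof}
We use the equations $\pi(T) = \pi(\bar T)$ for $T \in E_J$. By~\eqref{eq:swap}, the number $\pi\tr d_{i'}$ is the same integer $f(\alpha)$ for all items $i'$ of value $\alpha$ in these blocks. The set $\{i_1^+,i_2^+,l^+,l^-\}$, with $i_1,i_2$ of value $0$, gives $f(0) = 0$.

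Let $q \in J$ and $j < \lfloor \log q \rfloor$. Then $\alpha_{q,j} = 2\alpha_{q,j+1}+\beta$ for some $\beta \in \{0,1/q\}$. As there are three items of each value, this identity is realized by a member of $E_J$. Hence $f(\alpha_{q,j}) = 2f(\alpha_{q,j+1})+f(\beta)$. Downward induction on $j$ gives $f(\alpha_{q,j}) = \lfloor q/2^j \rfloor f(1/q)$. In particular, $f(1) = q\,f(1/q)$.
\end{proof}

\begin{lem} \label{lem:oneblock}
If $(\pi,\pi_0)$ is narrow on $E_J$, then $\pi$ is constant on $E_{J'}$ for some $J' \subseteq J$ with $|J'| \ge |J|-1$.
\end{lem}

\begin{proof}
Let $g_i := \pi_{i^+}+\pi_{i^-}$. For distinct items $i,l$ in the blocks of $J$, the set $\{i^+,i^-,l^+,l^-\}$ belongs to $E_J$, so $g_i+g_l \in \{\pi_0,\pi_0+1\}$. By~\eqref{eq:almost}, removing at most one block leaves a set $J'$ on whose items $g_i$ has a constant value $g$. For $T \in E_{J'}$, the integers $\pi(T)$ and $\pi(\bar T)$ differ by at most $1$ and have sum $4g$. Hence $\pi(T) = 2g$.
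\end{proof}

\begin{prop} \label{prop:five}
For this choice of $k$ and $w$, both $P$ and $R$ have split rank $\Omega(n/\log n)$.
\end{prop}

\begin{proof}
Let $t^*$ be the largest integer with $t^* \le m$ and $(2M)^{t^*} \le m!$. Since $M = n^4$ and $\log m = \Theta(\log n)$, we have $t^* = \Omega(m)$. Put $\varepsilon_t := (2M)^{-t-1}$. We show by induction on $t \le t^*$ that
\[
\varepsilon_t d_i \in W(P^{[t]},E_J) \qquad \text{whenever } |J| \ge m+t \text{ and } i \text{ is a unit item of } J.
\]
This suffices because $w\tr d_i = 2$. The case $t = 0$ follows from Lemma~\ref{lem:move}(b), since any four coordinates leave two items untouched.

Let $t < t^*$ and $|J| \ge m+t+1$. Fix a split and put $D := (P^{[t]})^{\pi,\pi_0}$. If the split is not narrow on $E_J$, then Lemma~\ref{lem:survive}(a) gives $\varepsilon_{t+1}d_i \in W(D,E_J)$.

Otherwise, take $J'$ from Lemma~\ref{lem:oneblock} and a unit item $i'$ of $J'$. By induction, $\varepsilon_t d_{i'} \in W(P^{[t]},E_{J'})$. By Lemma~\ref{lem:divisible}, either $\pi\tr d_{i'} = 0$ or $|\pi\tr d_{i'}| \ge m! \ge 1/\varepsilon_t$. In both cases, Lemma~\ref{lem:survive}(b) gives $\varepsilon_t d_{i'} \in W(D,E_{J'})$. By Lemma~\ref{lem:move}(a) and~\eqref{eq:swap}, the set $W(D,E_J)$ contains $\varepsilon_t d_{i'}/M$ and $\varepsilon_t(d_i-d_{i'})/M$. It thus contains their average $\varepsilon_{t+1}d_i$.
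\end{proof}

\subsection{Notch $4$ does not imply bounded split rank}
Now let $k = 3$, and put
\[
\lambda := \lceil \log(20M) \rceil, \qquad m_t := (2^{t+1}-1)\lambda, \qquad \ell_t := 2^{t+1}\lambda.
\]
Then $m_{t+1} = 2m_t+\lambda$ and $\ell_{t+1} \ge \ell_t+m_t+2$. Let $t^*$ be the largest integer with $(t^*+6)(\ell_{t^*}+1) \le n$, so that $t^* = \log n - \orderO(\log\log n)$.

We form \emph{levels} $0,1,\dots,\ell_{t^*}$ of $t^*+6$ coordinates each. The weight $w$ is $(-2)^j$ on level $j \ge 1$, and $0$ on level $0$ and on unused coordinates. Any three coordinates of level $0$ form a tight set. So do two coordinates of a level $j \ge 1$ together with one of level $j+1$.

\begin{prop} \label{prop:four}
For this choice of $k$ and $w$, both $P$ and $R$ have split rank at least $\log n - \orderO(\log\log n)$.
\end{prop}

\begin{proof}
A \emph{$t$-frame} is a set $U$ consisting of at least $t+6$ coordinates from each of the levels $0,\dots,\ell$, for some $\ell \ge \ell_t$. Let $E_U$ be the family of tight subsets of $U$. A \emph{direction} of $U$ is a vector $e_i-e_{i'}$, where $i \in U$ has level $\ell$ and $i' \in U$ has level $0$. We show by induction on $t \le t^*$ that
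\[
2^{-m_t} d \in W(P^{[t]},E_U) \qquad \text{for every $t$-frame $U$ and every direction $d$ of $U$.}
\]
This suffices because $w\tr d \ne 0$. The case $t = 0$ follows from Lemma~\ref{lem:move}(b), as $U$ has six coordinates of level $0$.

Let $U$ be a $(t+1)$-frame with top level $\ell$ and direction $d = e_i-e_{i'}$. Note that $U$ is also a $t$-frame. Fix a split, and put $D := (P^{[t]})^{\pi,\pi_0}$ and $\varepsilon := 2^{-m_t}$. It is enough to show that $\varepsilon^2 d/(20M) \in W(D,E_U)$. If the split is not narrow on $E_U$, this follows from Lemma~\ref{lem:survive}(a). So assume that it is narrow.

On each level $j < \ell$ of $U$, the two coordinates with the smallest values of $\pi$ and the two with the largest can be completed to tight sets by the same third coordinate. By~\eqref{eq:almost}, all but at most one of the coordinates on this level of $U$ share one value of $\pi$. Call these coordinates \emph{typical}. Pick a typical coordinate $i_j$ on each level $j < \ell$, and let $i_\ell := i$. Put $d_j := e_{i_j}-e_{i_0}$ and $y_j := \pi\tr d_j$. Replacing the split by the equivalent split $(-\pi,-\pi_0-1)$ if necessary, we may assume that $\pi_0 = 3\pi_{i_0}$. Then $y_{j+1}+2y_j \in \{0,1\}$, that is,
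\begin{equation} \label{eq:halve}
y_j = -\lfloor y_{j+1}/2 \rfloor \qquad \text{for } 1 \le j < \ell.
\end{equation}

We claim that $\varepsilon d_{\ell'}/M \in W(D,E_U)$ for some $\ell' \ge \ell-m_t-2$. If $|y_\ell| \ge 1/\varepsilon$, this holds for $\ell' = \ell$ by induction and Lemma~\ref{lem:survive}(b). Otherwise, let $\ell' := \ell-m_t-2 \ge \ell_t$. From~\eqref{eq:halve} we get $|y_{\ell'+2}| \le 1$, then $y_{\ell'+1} \in \{0,1\}$, and then $y_j = 0$ for all $j \le \ell'$. So the typical coordinates of levels $0,\dots,\ell'$ form a $t$-frame $U'$ on which all entries of $\pi$ are equal. Induction and Lemma~\ref{lem:survive}(b) give $\varepsilon d_{\ell'} \in W(D,E_{U'})$, and Lemma~\ref{lem:move}(a) proves the claim.

Let $\|\cdot\|$ be the gauge of the symmetric convex set $(M/\varepsilon)\,W(D,E_U)$. We have $\|d_{\ell'}\| \le 1$, and $\|\chi_T-\chi_{T'}\| \le 1$ for all $T,T' \in E_U$. The difference of two unit vectors on the same level of $U$ has the form $\chi_T-\chi_{T'}$. It follows that $d_{j+1}+2d_j = e_{i_{j+1}}+2e_{i_j}-3e_{i_0}$ is a sum of four vectors of this form. Therefore $\|d_{j+1}\|+4 \le 2(\|d_j\|+4)$ for $\ell' \le j < \ell$, and
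\[
\|d\| \le \|d_\ell\|+1 \le 5 \cdot 2^{\ell-\ell'} \le 20/\varepsilon.
\]
This means that $\varepsilon^2 d/(20M) \in W(D,E_U)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:hyper}]
The logarithmic upper bounds are Propositions~\ref{prop:hyper} and~\ref{prop:upper}. The lower bounds are Propositions~\ref{prop:five} and~\ref{prop:four}, as $P \subseteq H_{n,k}$ and $R \cap \{0,1\}^n$ has notch at most $k+1$. Finally, on $H_{n,2}$ every inequality can be written as $(\frac12\one+\varepsilon w)\tr x \ge 1$ with $\varepsilon > 0$ arbitrarily small, so that Lemma~\ref{lem:bfhw}(a) applies.
\end{proof}

\section{Bounded notch does not imply small lattice rank} \label{sec:lattice}

We use Khinchine's flatness theorem (see~\cite{KL}) in the following form. For every $r$ there is an integer $\omega \ge 1$ with the property below. Let $\Lambda$ be a lattice spanning a space $V$ of dimension at most $r$, and let $C \subseteq V$ be a nonempty polytope. If every nonzero linear function on $V$ that is integral on $\Lambda$ varies by at least $\omega$ over $C$, then $C$ contains a point of $\Lambda$.

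\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Let $\kappa := 2\omega r$, $k := 4\kappa$ and $p := k+1$. We keep the vector $w$ and the families $E_J$ of $4$-element sets from Section~\ref{sec:five}, but define $R$, $P$ and $M$ with the new value of $k$. We may assume that $m > 8\kappa$. Let $F_J$ be the family of unions of $\kappa$ pairwise disjoint members of $E_J$. Its members are tight sets.

Let $P^{\langle t \rangle}$ arise from $P$ by $t$ rounds of the $r$-dimensional lattice closure. Let $t^*$ be the largest integer with $8\kappa r t^* \le m$ and $2(8M)^{t^*} \le m!$, so that $t^* = \Omega(n/\log n)$. With $\varepsilon_t := (8M)^{-t-1}$, it suffices to show for $t \le t^*$ that
\[
\varepsilon_t d_i \in W(P^{\langle t \rangle},F_J) \qquad \text{whenever } |J| \ge m+8\kappa rt \text{ and } i \text{ is a unit item of } J.
\]
The case $t = 0$ follows from Lemma~\ref{lem:move}(b). For the induction step, let $t < t^*$ and $|J| \ge m+8\kappa r(t+1)$. Fix $\Pi \in \Z^{r \times n}$, and put $Q := P^{\langle t \rangle}$ and $D := Q^\Pi$.

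For a set $I$ of blocks, let $V(I)$ be the span of the vectors $\Pi(\chi_T-\chi_{T'})$ with $T,T' \in E_I$. Starting from $J$, we remove up to $8\kappa$ blocks at a time for as long as this decreases the dimension of the span. After at most $r$ steps we reach a set $J'$, with $|J'| \ge m+8\kappa rt$, such that $V := V(J')$ is unchanged by the removal of any $8\kappa$ blocks.

A pair of members of $E_{J'}$ meets at most $8$ blocks. We can therefore greedily choose pairs $(T_j,T'_j)$ of members of $E_{J'}$, for $j \in [\kappa]$, with two properties: different pairs meet disjoint sets of blocks, and the vectors $\Pi(\chi_{T_j}-\chi_{T'_j})$ form $2\omega$ groups of $r$ vectors that each span $V$. Let
\[
Z := \sum_{j=1}^{\kappa} \conv\{\chi_{T_j},\chi_{T'_j}\} \subseteq \conv(F_{J'}).
\]
By the definition of $V$, the map $\Pi$ sends $\conv(F_{J'})$ into $b+V$ for some $b \in \Z^r$. A nonzero linear function on $V$ that is integral on $\Z^r \cap V$ is nonzero on some vector of each group. Hence it varies by at least $2\omega$ over $\Pi Z - b$.

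Let $i'$ be a unit item of $J'$ and $N := \prod_{q \in J'} q \ge m!$. For every $a \in \Z^r$ orthogonal to $V$, the vector $\Pi\tr a$ is constant on $E_{J'}$, so $N$ divides $a\tr \Pi d_{i'}$ by Lemma~\ref{lem:divisible}. As $V$ is a rational subspace, this means that $\Pi d_{i'}/N \in \Z^r+V$. Since $\varepsilon_t \ge 2/N$, some $\varepsilon \in [\varepsilon_t/2,\varepsilon_t]$ is an integer multiple of $2/N$. For either sign, the polytope
\[
Y := \tfrac12\bigl(u(F_{J'}) \pm \varepsilon d_{i'}\bigr) + \tfrac12 Z
\]
lies in $Q$ by induction. Its image $\Pi Y$ is a translate of $\frac12 \Pi Z$ that lies in an integer translate of $V$. By the flatness theorem, $\Pi Y$ contains an integer point, so $Y$ meets $D$.

Thus, for either sign, $D$ contains a point $z \pm \varepsilon d_{i'}/2$ with $z \in \conv(F_J)$. Lemma~\ref{lem:move}(a) gives $\varepsilon_t d_{i'}/(4M) \in W(D,F_J)$. Extending both sets in~\eqref{eq:swap} by the same $\kappa-1$ members of $E_J$ shows that $d_i-d_{i'}$ is a difference of two members of $F_J$. So $\varepsilon_t(d_i-d_{i'})/(4M) \in W(D,F_J)$ as well. The average of these two vectors is $\varepsilon_{t+1}d_i$.
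\end{proof}

We leave open whether $\sigma_p(n) = \Theta(n)$ for some fixed $p$, and in particular for $p = 5$. Our argument loses a logarithm in two places. A narrow split may cost us a whole block of $\Theta(\log n)$ coordinates, and every round may shorten the surviving segment by a polynomial factor. A linear bound along these lines would need a system of short equations that forces exponentially large integer solutions even after a constant fraction of its variables is removed.

\end{document}
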